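\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{rmk}{Remark on time scaling}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Passivity-based integral control \\ of linear systems of arbitrary order \\ with I/O communication delays: \\ A universal limit on $\sigma$-stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A strictly proper, linear passive plant is connected to a linear passive controller with integral action through $k$ scattering channels with round-trip delay $h$. We prove that the exponential decay rate of the loop cannot exceed $a+(17+7\ln k)\,n/(kh)$, where $n$ is the order of the controller and $a$ bounds the damping matrix of the plant. The limit is independent of the order, inertia and resonances of the plant, and of the wave impedance. As a bound over all such plants, it is optimal up to an absolute factor for one channel, and up to a factor $O(1+\ln k)$ in general. For one channel we also find the exact optimal rate in the limit of large wave impedance, for every plant and every $n$. Unless a plant zero intervenes, it is $\eta_n/h$, where $\eta_1=\eta_2\approx2.3994$, $\eta_3=\eta_4\approx5.036$ and $\eta_n/n\to\sqrt{\eta_1^2-4}$. An explicit passive controller achieves this limiting rate, and non-passive controllers of the same order with integral action do no better.
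\end{abstract}

\section{Introduction}

The scattering transformation of \citet{anderson1989} makes a delayed communication channel behave as a lossless transmission line. A passive plant and a passive controller can then be interconnected with little knowledge of the plant and none of the delay. For this reason the technique is standard in teleoperation and networked control \citep{niemeyer1991,nuno2011}. The passivity argument, however, says nothing about the speed of convergence.

\citet{castanos2015} studied this speed for a first-order plant under PI control. By following a triple characteristic root as the wave impedance grows, they arrived at the limiting decay rate $2.3994/h$, where $h$ is the round-trip delay. No plant parameter appears in this number. Since passivity-based control is meant for plants that are complex or poorly known, one would like to know whether the limit is a general law or a peculiarity of the example. Could a plant with many well-placed modes be regulated faster? What does a controller of higher order achieve, and is its passivity a handicap?

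The closest spectral results concern multiple roots. \citet{boussaada2022} proved that a real root of maximal multiplicity of a retarded or neutral single-delay quasipolynomial is a rightmost root. This gives the decay rate of one design, but does not compare it with the others. For PI control of a pure delay, \citet{gulgonul2026} shows that the triple-root design is the fastest among the non-overshooting ones. For polynomials subject to one affine constraint, the global problem was solved by \citet{blondel2012}. In all these works the degree of the characteristic function is fixed. We are not aware of an earlier bound for the scattering loop that is uniform in the order of the plant.

This paper provides such a bound. Consider a finite-dimensional, strictly proper, linear passive plant with $k$ inputs and damping at most $a$, and a linear passive controller of order $n$ with integral action in every channel. We prove that the decay rate $\sigma$ satisfies
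\begin{equation} \label{eq:law}
 \sigma \le a+(17+7\ln k)\,\frac{n}{kh} \;.
\end{equation}
Thus speed in excess of the plant's own damping has to be paid for with controller states. States on the plant side of the channel cannot replace them, however many there are. For $k=1$ we also solve the problem of \citet{castanos2015} exactly in the limit of large wave impedance, for all plants in this class and all controller orders. The optimality is global, and the optimal controller turns out to be passive.

Section~\ref{sec:problem} describes the loop and explains why integral action and the term $a$ are needed in~\eqref{eq:law}. Section~\ref{sec:limits} derives the exact limit at large impedance (Theorem~\ref{thm:exact}), then the universal limit (Theorem~\ref{thm:main}), and ends with a design procedure. Section~\ref{sec:conc} states what remains open.

\section{Problem statement} \label{sec:problem}

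Consider the plant
\begin{equation} \label{eq:plant}
 \dot\xi=(J-R)\xi+Bu_1 \;, \qquad y_1=B^\top\xi \;, \qquad
 J=-J^\top, \quad 0\preceq R\preceq aI \;,
\end{equation}
with $\xi\in\mathbb{R}^m$, $u_1,y_1\in\mathbb{R}^k$ and transfer matrix $G(s)=B^\top(sI-J+R)^{-1}B$. We say that its \emph{damping is at most $a$}. By the Kalman--Yakubovich--Popov lemma, every strictly proper, rational, positive real matrix has such a realization for some $a$. The plant $b/(s+a)$ with $b>0$ is the case $m=k=1$. Lossless plants, such as undamped flexible structures, have $a=0$.

The controller is a minimal realization of a proper, real rational $k\times k$ matrix $C(s)$. Its \emph{order} $n$ is the McMillan degree of $C$, and it is \emph{passive} if $C$ is positive real. A passive controller has \emph{integral action} if $\lim_{s\to0}sC(s)$ is nonsingular, which forces $n\ge k$.

Let $d>0$ be the wave impedance. At the two ends of the channel the scattering variables are $s^\pm_i=\mu_i\pm d\upsilon_i$, $i=0,1$. With zero reference, the terminations are $\mu_0=-C\upsilon_0$ and $\upsilon_1=G\mu_1$. The channel imposes $s_1^+(t)=s_0^+(t-h_1)$ and $s_0^-(t)=s_1^-(t-h_2)$, with $h=h_1+h_2>0$. Hence $s_0^+=S_Cs_0^-$ and $s_1^-=S_Ps_1^+$, where
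\[
 S_C=(C-dI)(C+dI)^{-1} \;, \qquad S_P=(I-dG)(I+dG)^{-1} \;.
\]
Passivity makes both matrices analytic and contractive in $\re s\ge0$. Integral action gives $S_C(0)=I$.

Let $p$ be the pole polynomial of $S_C$, that is, the monic least common denominator of all its minors. It is Hurwitz and has degree $n$. Define
\[
 q=p\det S_C \;, \qquad \chi(s)=\det(sI-J+R+dBB^\top) \;.
\]
The zeros of $\chi$ lie in $\re s\le0$. The function $q$ is a polynomial of degree at most $n$, and
\begin{equation} \label{eq:dc}
 q(0)=p(0) \;.
\end{equation}
The characteristic quasipolynomial of the loop is
\begin{equation} \label{eq:Delta}
 \Delta(s)=p(s)\chi(s)\det\left(I-e^{-hs}S_C(s)S_P(s)\right) \;.
\end{equation}
It is a polynomial of degree at most $k$ in $e^{-hs}$, whose coefficients are polynomials of degree at most $n+m$ in $s$. The loop is called \emph{$\sigma$-stable} if $\Delta$ has no zeros in $\re s>-\sigma$. Its \emph{decay rate} is the supremum of all such $\sigma$.

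\begin{rmk}
The substitution $(J,R,B,C(s))\mapsto(hJ,hR,\sqrt h\,B,C(s/h))$ preserves the assumptions above and replaces $(h,a,\sigma)$ by $(1,ah,\sigma h)$. We may therefore set $h=1$ when convenient.
\end{rmk}

\subsection{The roles of integral action and damping}

Without integral action the delay imposes no limit. The matched controller $C=d$ gives $S_C=0$, and the plant $b/(s+a)$ then decays at the rate $a+bd$, which is unbounded in $d$. The obstruction studied here comes from~\eqref{eq:dc}: an integrator reflects constant waves completely.

Even with integral action, a limit valid for all plants must contain the term $a$.

\begin{proposition} \label{prop:damping}
Let $k=1$, $h,d>0$ and $0<\sigma<a$. There are a plant~\eqref{eq:plant} and a passive PI controller for which the loop is $\sigma$-stable.
\end{proposition}

\begin{proof}
Let $\beta(s)=(s-1)/(s+1)$. The function $d^{-1}(1-\beta^m)/(1+\beta^m)$ is odd, positive real and strictly proper, so it has a realization~\eqref{eq:plant} of order $m$ with $R=0$. Replace $R$ by $aI$. Then $S_P(s)=\beta(s+a)^m$ and $\chi(s)=(s+a+1)^m$. Take $C(s)=d(1+2a/s)$, so that $S_C(s)=a/(s+a)$.

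On $\re s\ge-\sigma$ we have $|\beta(s+a)|<1$, while $|e^{-hs}S_C(s)|$ is bounded, and less than one outside a compact set. For large $m$, therefore, $|e^{-hs}S_CS_P|<1$ on the whole half-plane.
\end{proof}

\begin{remark}
Damping matters even for first-order plants. Take $G=b/(s+a)$, $d=a/b$ and $C=d(1+4\sigma/s)$, with $a>\sigma>0$. On $\re s\ge-\sigma$,
\[
 |e^{-hs}S_CS_P|=\left|\frac{2\sigma s\,e^{-hs}}{(s+2\sigma)(s+2a)}\right|
 \le\frac{2\sigma e^{h\sigma}}{2a-\sigma} \;,
\]
which is less than one for large $a$. The value $2.3994/h$ of \citet{castanos2015} must thus be understood as a limit for $d\to\infty$. It does not bound the decay rate for all $a$ and $d$.
\end{remark}

\section{Limits imposed by the scattering channel} \label{sec:limits}

\subsection{Optimal decay rate at large wave impedance}

In this subsection $k=1$. For large $d$ the plant reflects almost like a mirror, and the relevant quasipolynomial is $p+qe^{-hs}$. We first construct a controller and then prove that it cannot be improved.

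Let $I_\alpha$ and $K_\alpha$ be the modified Bessel functions, and set
\[
 \cI_n(z)=\sqrt{\pi z/2}\;I_{n+1/2}(z) \;, \qquad \cK_n(z)=\sqrt{2z/\pi}\;K_{n+1/2}(z) \;.
\]
Let $\theta_n(z)=\sum_{i=0}^n\frac{(n+i)!}{(n-i)!\,i!\,2^i}z^{n-i}$ be the reverse Bessel polynomial. We use the classical identities \citep[Ch.~10]{dlmf}
\begin{gather}
 z^n\cK_n(z)=\theta_n(z)e^{-z} \;, \qquad
 2z^n\cI_n(z)=(-1)^n\left(\theta_n(-z)e^z-\theta_n(z)e^{-z}\right) \;, \label{eq:closed} \\
 \cI_n(z)=\frac{z^{n+1}}{2^{n+1}n!}\int_{-1}^1(1-t^2)^ne^{zt}\,\mathrm{d}t \;, \label{eq:poisson} \\
 \cI_l'=\cI_{l-1}-\frac lz\,\cI_l \;, \qquad \cI_{l-1}'=\cI_l+\frac lz\,\cI_{l-1} \;. \label{eq:rec}
\end{gather}
For $n\ge1$, on the positive axis, $\cK_n$ decreases from $\infty$ to $0$ and $\cI_n$ increases from $0$ to $\infty$.

\begin{definition}
For odd $n$, let $w_n$ be the positive solution of $\cK_n(w)=\cI_n(w)$, and put $\eta_n=\eta_{n+1}=2w_n$.
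\end{definition}

By~\eqref{eq:closed}, for odd $n$ the number $\eta_n$ is the positive root of $e^\eta\theta_n(-\eta/2)+\theta_n(\eta/2)$. For $n=1$ this is the equation of \citet{castanos2015}. Numerically, $\eta_1\approx2.3994$, $\eta_3\approx5.036$ and $\eta_5\approx7.683$.

\begin{proposition} \label{prop:passive}
Let $n$ be odd and $z=(hs+\eta_n)/2$. The controller
\begin{equation} \label{eq:Cn}
 C_n(s)=d\,\frac{e^{\eta_n}\theta_n(-z)-\theta_n(z)}{e^{\eta_n}\theta_n(-z)+\theta_n(z)}
\end{equation}
has the following properties.
\begin{enumerate}
 \item[(i)] It is passive, has integral action and has order at most $n$.
 \item[(ii)] $S_C$ does not depend on $d$, $S_C(\infty)=e^{-\eta_n}$, and $p+qe^{-hs}$ has no zeros in $\re s>-\eta_n/h$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first show that
\begin{equation} \label{eq:modulus}
 |\cI_n(z)|\ge\cI_n(\re z) \qquad \text{for } \re z>0 \;.
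\end{equation}
Fix $l\ge1$ and let $u=\cI_{l-1}+\cI_l$ and $v=\cI_{l-1}-\cI_l$. Along a ray $z=x(1+j\tau)$, $x>0$, equations~\eqref{eq:rec} become
\[
 \frac{\mathrm{d}u}{\mathrm{d}x}=(1+j\tau)u+\frac lx\,v \;, \qquad
 \frac{\mathrm{d}v}{\mathrm{d}x}=-(1+j\tau)v+\frac lx\,u \;.
\]
The function $|u|^2-|v|^2$ vanishes at $x=0$ and has derivative $2(|u|^2+|v|^2)$. Hence $\Gamma_\tau=v/u$ satisfies $|\Gamma_\tau|<1$ for $x>0$. Moreover, $\Gamma_\tau(0^+)=1$ and
\[
 \frac{\mathrm{d}\Gamma_\tau}{\mathrm{d}x}=-2(1+j\tau)\Gamma_\tau+\frac lx(1-\Gamma_\tau^2) \;.
\]
Wherever $\Gamma_\tau\ne0$, it follows that
\[
 \frac{\mathrm{d}|\Gamma_\tau|}{\mathrm{d}x}\le-2|\Gamma_\tau|+\frac lx(1-|\Gamma_\tau|^2) \;.
\]
The real function $\Gamma_0$ stays positive, since its derivative would be positive at a zero. It satisfies the last relation with equality. The right-hand side decreases with $|\Gamma_\tau|$, so $|\Gamma_\tau|-\Gamma_0$ decreases wherever it is positive. As it starts from zero, $|\Gamma_\tau|\le\Gamma_0$. Therefore
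\[
 \left|\frac{\cI_l(z)}{\cI_{l-1}(z)}\right|=\left|\frac{1-\Gamma_\tau}{1+\Gamma_\tau}\right|
 \ge\frac{1-\Gamma_0}{1+\Gamma_0}=\frac{\cI_l(x)}{\cI_{l-1}(x)} \;.
\]
Multiplying over $l=1,\dots,n$ and using $|\cI_0(z)|=|\sinh z|\ge\sinh x$ gives~\eqref{eq:modulus}.

\begin{enumerate}
 \item[(i)] By~\eqref{eq:closed},
 \[
  S_C(s)=-e^{-\eta_n}\frac{\theta_n(z)}{\theta_n(-z)} \;, \qquad
  S_C(s)e^{-hs}=\frac{\cK_n(z)}{2\cI_n(z)-\cK_n(z)} \;.
 \]
 The coefficients of $\theta_n$ are positive, so $|\cK_n(z)|\le\cK_n(\re z)$. If $\re s\ge0$, then $\re z\ge w_n$, and~\eqref{eq:modulus} gives $|\cK_n(z)|\le|\cI_n(z)|\ne0$. Thus $S_C$ has no poles in $\re s\ge0$ and is bounded by one on the imaginary axis. Also $S_C(0)=1$ and $S_C(\infty)=e^{-\eta_n}<1$. It follows that $C_n=d(1+S_C)/(1-S_C)$ is proper and positive real, with a pole at the origin.
 \item[(ii)] Every zero of $p+qe^{-hs}$ is a zero of $z^n\cI_n(z)$. By~\eqref{eq:modulus}, there are none with $\re z>0$. \qedhere
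\end{enumerate}
\end{proof}

The function $z^n\cI_n(z)$ is, up to a factor, the remainder of the diagonal Pad\'e approximant of $e^{2z}$. It is the neutral quasipolynomial with a root of maximal multiplicity, here $2n+1$, studied by \citet{boussaada2022}, and the location of its zeros is classical. The point of Proposition~\ref{prop:passive} is passivity.

We now compare this design with all others. The proof combines two known devices: quadrature on the zeros of the even and odd parts of a Hermite--Biehler function \citep{debranges1968}, and the counting of negative squares of a kernel \citep{krein1977}.

\begin{proposition} \label{prop:optimal}
Let $P$ and $Q$ be real polynomials of degree at most $n$, $n\ge1$, with $P(0)=Q(0)$. If $P(s)+Q(s)e^{-hs}$ has no zeros in $\re s>-\sigma$, then $\sigma\le\eta_n/h$.
\end{proposition}

\begin{proof}
It suffices to take $n=2l-1$ and to allow degrees up to $2l$. Suppose that $\sigma>\eta_n/h$, and choose $w\in(w_n,h\sigma/2)$. Substitute $z=w+hs/2$ and multiply the quasipolynomial by $e^z$. This gives
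\[
 F(z)=U(z)e^z+V(z)e^{-z} \;, \qquad U(w)e^w=V(w)e^{-w}\ne0 \;,
\]
with $U$ and $V$ real and of degree at most $2l$. The zeros of $F$ lie in the left half-plane, at a positive distance from the imaginary axis. By the asymptotics of root chains \citep[Ch.~12]{bellman1963}, $V/U$ has a limit of modulus less than one at infinity. We write $f^\#(z)=f(-z)$.

\emph{Step 1: symmetrization.} The function $\Phi=F^\#/F$ is analytic and bounded in $\re z\ge0$. It is unimodular on the imaginary axis, and $|\Phi(+\infty)|<1$. Hence $|\Phi|<1$ in $\re z>0$, and $\Phi'\ne0$ on the axis. For $\epsilon=\pm1$, the function $F_\epsilon=F+\epsilon F^\#=F(1+\epsilon\Phi)$ is even or odd, so all its zeros are imaginary and simple. Put
\[
 U_\epsilon=U+\epsilon V^\# \;, \qquad A=U_\epsilon e^z \;, \qquad T_\epsilon=\epsilon A^\#/F_\epsilon \;.
\]
Then $F_\epsilon=A+\epsilon A^\#$, $T_\epsilon+T_\epsilon^\#=1$ and
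\[
 \frac{Ve^{-z}}{F}=\frac{1+\Phi}{2}\,T_1+\frac{1-\Phi}{2}\,T_{-1} \;.
\]
At $z=w$ the left-hand side equals $1/2$ and the right-hand side is a convex combination. We can thus fix $\epsilon$ so that
\begin{equation} \label{eq:half}
 2T_\epsilon(w)\ge1 \;.
\end{equation}

\emph{Step 2: few residues are positive.} Let $z_i$ be the zeros of $F_\epsilon$ and $\rho_i=-A(z_i)/F_\epsilon'(z_i)$ the residues of $T_\epsilon$. Consider the Hermitian kernel
\[
 H(z,\zeta)=\frac{A(z)A(\bar\zeta)-A(-z)A(-\bar\zeta)}{z+\bar\zeta} \;.
\]
Since $\bar z_i=-z_i$ and $A(-z_i)=-\epsilon A(z_i)$, the matrix $[H(z_i,z_{i'})]$ is diagonal, with real entries $H(z_i,z_i)=\overline{A(z_i)}F_\epsilon'(z_i)$. Hence $\rho_i=-H(z_i,z_i)/|F_\epsilon'(z_i)|^2$. On the other hand,
\[
 H(z,\zeta)=U_\epsilon(z)\overline{U_\epsilon(\zeta)}\int_{-1}^1e^{(z+\bar\zeta)t}\,\mathrm{d}t
 +e^{-z-\bar\zeta}\,\frac{U_\epsilon(z)U_\epsilon(\bar\zeta)-U_\epsilon(-z)U_\epsilon(-\bar\zeta)}{z+\bar\zeta} \;.
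\]
The first kernel is positive semidefinite. The second has rank at most $2l$, because the quotient is a polynomial of degree less than $2l$ in $z$. Therefore at most $2l$ of the $\rho_i$ are positive. The residues at $z_i$ and $-z_i$ are equal, so there is a polynomial
\[
 \Omega(z)=\prod_{i=1}^l(z^2+\omega_i^2) \;, \qquad \omega_i\in\mathbb{R} \;,
\]
that vanishes at every pole of $T_\epsilon$ with positive residue.

\emph{Step 3: a quadrature inequality.} Define
\[
 \psi(z)=\frac{\cI_n(z)}{z^{2l}} \;, \qquad
 g(z)=\frac{\Omega(z)\psi(z)}{\Omega(w)\psi(w)} \;, \qquad
 \Psi(z)=\frac{g(z)^2}{w^2-z^2} \;,
\]
and the norm
\[
 \|f\|^2=\frac w\pi\int_{-\infty}^\infty\frac{|f(j\omega)|^2}{w^2+\omega^2}\,\mathrm{d}\omega \;.
\]
The function $g$ is real, even, entire and $O(e^{|\re z|})$. Thus $\Psi\ge0$ on the imaginary axis, and $\rho_i\Psi(z_i)\le0$ for every $i$.

Fix $c\in(0,w)$, and let $\int_{(c)}$ denote $(2\pi j)^{-1}$ times the upward integral along $\re z=c$. We have $1/T_\epsilon=1+\epsilon e^{2z}U_\epsilon/U_\epsilon^\#$, and $U_\epsilon/U_\epsilon^\#\to\pm1$ at infinity. Hence $T_\epsilon=O(e^{-2\re z})$ in $\re z\ge c$. Closing the contour to the right gives
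\[
 \int_{(c)}\Psi T_\epsilon=\frac{T_\epsilon(w)}{2w} \;.
\]
Replacing $z$ by $-z$, and moving the integral of $\Psi$ to the imaginary axis, gives
\[
 \int_{(-c)}\Psi T_\epsilon=\int_{(c)}\Psi(1-T_\epsilon)=\frac{\|g\|^2-T_\epsilon(w)}{2w} \;.
\]
Between the two lines, $T_\epsilon$ is uniformly bounded on a sequence of horizontal segments whose heights tend to $\pm\infty$, and $\Psi=O(|z|^{-2})$. The residue theorem now yields
\begin{equation} \label{eq:quad}
 2T_\epsilon(w)=\|g\|^2+2w\sum_i\rho_i\Psi(z_i)\le\|g\|^2 \;.
\end{equation}

\emph{Step 4: the norm of $g$.} Each factor $(z^2+\omega_i^2)/(w^2+\omega_i^2)$ is a convex combination of $1$ and $z^2/w^2$. Therefore $g$ is a convex combination of
\[
 g_i(z)=(z/w)^{2i}\,\psi(z)/\psi(w) \;, \qquad i=0,\dots,l \;.
\]
By~\eqref{eq:poisson}, $|\psi(j\omega)|\le\psi(0)<\psi(w)$, so $\|g_0\|<1$. For $g_l=\cI_n/\cI_n(w)$ we use the formula \citep[6.535]{gradshteyn}
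\[
 \int_0^\infty\frac{\omega J_\alpha(\omega)^2}{\omega^2+w^2}\,\mathrm{d}\omega=I_\alpha(w)K_\alpha(w) \;, \qquad \alpha>-1 \;,
\]
where $J_\alpha$ is the Bessel function of the first kind. It gives $\|g_l\|^2=\cK_n(w)/\cI_n(w)$, which is less than one because $w>w_n$. By H\"older's inequality, $\|g_i\|\le\|g_0\|^{1-i/l}\|g_l\|^{i/l}<1$ for all $i$. Hence $\|g\|<1$, which contradicts~\eqref{eq:half} and~\eqref{eq:quad}.
\end{proof}

To return to the loop, assume $B\ne0$ and write $G=N/D$ with $D(s)=\det(sI-J+R)$. Then $N$ has degree $m-1$. Let $-\sigma_0$ be the largest real part of a zero of $N$, with $\sigma_0=\infty$ if $m=1$.

\begin{theorem} \label{thm:exact}
Consider a plant~\eqref{eq:plant} with $k=1$ and $B\ne0$, and a scattering channel with round-trip delay $h>0$ and wave impedance $d$. Let $\sigma^*_{n,d}$ be the supremum of the decay rate over the passive controllers with integral action of order at most $n$.
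\begin{enumerate}
 \item[(i)] For every $n\ge1$,
 \[
  \lim_{d\to\infty}\sigma^*_{n,d}=\min\{\eta_n/h,\ \sigma_0\} \;.
 \]
 The limit is achieved by the controller $C_n$ of~\eqref{eq:Cn} if $n$ is odd, and by $C_{n-1}$ if $n$ is even.
 \item[(ii)] If $D(0)=0$, then $\sigma^*_{n,d}\le\eta_{n+m}/h$ for every $d$. In particular, for $G=b/s$ and odd $n$, $\sup_d\sigma^*_{n,d}=\eta_n/h$.
 \item[(iii)] Both statements remain true if the supremum is taken over all controllers of order at most $n$ with a pole at the origin and $C(\infty)\ne-d$, passive or not.
\end{enumerate}
\end{theorem}

\begin{proof}
For $k=1$, equation~\eqref{eq:Delta} reads
\begin{equation} \label{eq:siso}
 \Delta=p\,(dN+D)+q\,(dN-D)e^{-hs} \;.
\end{equation}
\begin{enumerate}
 \item[(i)] Suppose that a sequence of loops with $d\to\infty$ is $\sigma$-stable. Scale each pair $(p,q)$ so that its coefficient vector has unit norm, and pass to a convergent subsequence. The limit $(P,Q)$ is nonzero and satisfies $P(0)=Q(0)$. Moreover, $\Delta/d\to N(P+Qe^{-hs})$ locally uniformly. By Hurwitz's theorem this function has no zeros in $\re s>-\sigma$. Hence $\sigma\le\sigma_0$ and, by Proposition~\ref{prop:optimal}, $\sigma\le\eta_n/h$.

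 Conversely, let $\sigma<\min\{\eta_n/h,\sigma_0\}$ and use the stated controller. On $\re s\ge-\sigma$, the function $Y=D/N$ differs from $s/(B^\top B)$ by a bounded function, so $\re Y\ge-c$ for some $c>0$. For $d>c$,
 \[
  \Delta=pN(d+Y)\left(1+\frac{d-Y}{d+Y}\,S_Ce^{-hs}\right) \;, \qquad
  \left|\frac{d-Y}{d+Y}\right|\le\frac{d+c}{d-c} \;.
 \]
 Since $S_C(\infty)e^{h\sigma}<1$, for all large $d$ the zeros of $\Delta$ in this half-plane are confined to a fixed compact subset. There $\Delta/d$ converges uniformly to $N(p+qe^{-hs})$, which does not vanish, by Proposition~\ref{prop:passive}. The loop is thus $\sigma$-stable for large $d$.
 \item[(ii)] If $D(0)=0$, the two polynomial coefficients in~\eqref{eq:siso} agree at $s=0$ and have degree at most $n+m$, so Proposition~\ref{prop:optimal} applies. For $m=1$ and odd $n$, combine this with $\eta_{n+1}=\eta_n$ and (i).
 \item[(iii)] The upper bounds used only~\eqref{eq:dc} and the degrees of $p$ and $q$. \qedhere
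\end{enumerate}
\end{proof}

\begin{remark}
The constant of the PI problem also governs large orders. With $\alpha=n+1/2$, the uniform expansions of $I_\alpha$ and $K_\alpha$ \citep[\S10.41]{dlmf} give
\[
 \frac{\cK_n(\alpha t)}{\cI_n(\alpha t)}\sim2e^{-2\alpha\varphi(t)} \;, \qquad
 \varphi(t)=\sqrt{1+t^2}+\ln\frac{t}{1+\sqrt{1+t^2}} \;.
\]
The function $\varphi$ is increasing. It vanishes when $c=\sqrt{1+t^2}$ satisfies $c\tanh c=1$, that is, when $c=w_1$. Hence
\begin{equation} \label{eq:slope}
 \lim_{n\to\infty}\eta_n/n=\sqrt{\eta_1^2-4}\approx1.3255 \;.
\end{equation}
\end{remark}

\subsection{A limit for all plants and all wave impedances}

At finite $d$, the bound of Theorem~\ref{thm:exact}(ii) grows with the order of the plant. Removing this dependence requires a different argument, which also covers several channels. We compare $\Delta$ at two points that are mirror images about the line $\re s=-\sigma$. The plant cancels from the comparison, and what remains forces $q$ to be very small on a long interval. A polynomial of low degree cannot do this while satisfying~\eqref{eq:dc}.

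In the next two propositions $k$ is arbitrary, $h=1$, the controller is passive with integral action, and the loop is $\sigma$-stable for some $\sigma>a$. Set
\[
 E(s)=e^{ks/2}\Delta(s) \;, \qquad \Lambda=E'/E \;.
\]
Since $S_CS_P$ is a real contraction on the positive axis,
\begin{equation} \label{eq:sandwich}
 (1-e^{-x})^kp(x)\chi(x)\le\Delta(x)\le2^kp(x)\chi(x) \;, \qquad x\ge0 \;.
\end{equation}
In particular, $E$ is positive on $(-\sigma,\infty)$.

\begin{proposition} \label{prop:monotone}
Under these assumptions:
\begin{enumerate}
 \item[(i)] $|E(-x)|\le E(x-2\sigma)$ for $x\ge2\sigma$.
 \item[(ii)] $(x+\sigma)\Lambda(x)$ is nonnegative and nondecreasing for $x\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $-\zeta_i$ be the zeros of $E$, with $\zeta_i=\alpha_i+j\omega_i$ and $\alpha_i\ge\sigma$. The function $e^{-ks}\Delta(-s)/(1+s)^{n+m}$ is bounded in the right half-plane. The Blaschke condition therefore gives $\sum_i\re(1/\zeta_i)<\infty$. By Hadamard's factorization, there is a real $\gamma$ such that
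\[
 |E(x)|=E(0)\,e^{\gamma x}\prod_i|1+x/\zeta_i| \;, \qquad x\in\mathbb{R} \;.
\]
As $x\to+\infty$ we have $E(-x)=O(x^{n+m}e^{kx/2})$. By~\eqref{eq:sandwich}, the ratio
\[
 \frac{|E(-x)|}{E(x)}=e^{-2\gamma x}\prod_i\left|\frac{\zeta_i-x}{\bar\zeta_i+x}\right|
\]
stays bounded. A Blaschke product has zero mean type, so it cannot decay exponentially along the positive axis \citep[Ch.~1]{debranges1968}. Thus $\gamma\ge0$.

Statement (i) now follows from $|\zeta_i-x|\le|\zeta_i+x-2\sigma|$. For (ii), write
\[
 (x+\sigma)\Lambda(x)=\gamma(x+\sigma)+\sum_i\frac{x+\sigma}{x+\alpha_i}\cdot\frac{(x+\alpha_i)^2}{(x+\alpha_i)^2+\omega_i^2} \;,
\]
and note that every factor is nonnegative and nondecreasing.
\end{proof}

\begin{proposition} \label{prop:mirror}
Under the same assumptions, for every $x\ge3\sigma$,
\begin{equation} \label{eq:mirror}
 |q(-x)|\le2^kp(x)\left(e^{-x}+\min\left\{e^{-k\sigma},\ \frac{E(x-2\sigma)}{E(x-2a)}\right\}\right) \;.
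\end{equation}
\end{proposition}

\begin{proof}
By continuity we may assume that $p(-x)\ne0$. Since $x>a$, the matrix $G_x=-G(-x)=B^\top(xI+J-R)^{-1}B$ has a positive semidefinite symmetric part. Hence $W=(I-dG_x)(I+dG_x)^{-1}$ is a contraction. Keeping $x$ fixed, define
\[
 \tilde\chi=\det(xI-J-R+dBB^\top) \;, \qquad \hat q(s)=p(s)\det\left(S_C(s)-e^{-x}W\right) \;.
\]
The last determinant is a linear combination of $1$ and the minors of $S_C$, so $\hat q$ is a polynomial of degree at most $n$.

Equation~\eqref{eq:Delta} can be written as
\[
 \Delta(s)=p(s)\det(sI-J+R)\det\left(I+dG-e^{-s}S_C(I-dG)\right) \;.
\]
At $s=-x$ the last matrix equals $(W-e^xS_C(-x))(I+dG_x)$. By the determinant lemma and transposition, $\det(xI+J-R)\det(I+dG_x)=\tilde\chi$. Therefore
\begin{equation} \label{eq:left}
 |E(-x)|=e^{kx/2}\,\tilde\chi\,|\hat q(-x)| \;.
\end{equation}

Next, let $c\in[a,\sigma]$ and, for $0\le t\le1$,
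\[
 M_t=(x-2c)I-J+R+dBB^\top+2t(cI-R) \;.
\]
The matrix $M_t$, and hence its inverse, has a positive definite symmetric part. Also $cI-R\succeq0$. It follows that
\[
 \frac{\mathrm{d}}{\mathrm{d}t}\ln\det M_t=2\operatorname{tr}\left(M_t^{-1}(cI-R)\right)\ge0 \;.
\]
Comparing $t=0$ with $t=1$ gives $0<\chi(x-2c)\le\tilde\chi$. Since $p$ increases on the positive axis, \eqref{eq:sandwich} yields
\begin{equation} \label{eq:right}
 E(x-2c)\le2^ke^{-kc}\,e^{kx/2}\,\tilde\chi\,p(x) \;.
\end{equation}
Combine~\eqref{eq:left} with Proposition~\ref{prop:monotone}(i), and apply~\eqref{eq:right} with $c=\sigma$ and with $c=a$. The plant factor $\tilde\chi$ cancels, leaving
\[
 |\hat q(-x)|\le2^kp(x)\min\left\{e^{-k\sigma},\ \frac{E(x-2\sigma)}{E(x-2a)}\right\} \;.
\]

It remains to compare $\hat q$ with $q$. On the imaginary axis, the columns of $S_C$ and $W$ have norm at most one. Expansion by columns and Hadamard's inequality give
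\[
 |\hat q-q|\le\left((1+e^{-x})^k-1\right)|p|\le2^ke^{-x}|p|
\]
there. The rational function $(\hat q-q)(-s)/p(s)$ is proper and has no poles in $\re s\ge0$. By the maximum principle, its modulus at $s=x$ is at most $2^ke^{-x}$. This proves~\eqref{eq:mirror}.
\end{proof}

Inequality~\eqref{eq:mirror} says little if $p(x)$ is much larger than $p(0)$, as happens with small integral gains. But rapid growth of $p$ forces $\Lambda$ to be large, and the second entry of the minimum is then exponentially small. The main theorem follows by balancing these two effects.

\begin{theorem} \label{thm:main}
Let $a\ge0$, $h>0$ and $n\ge k\ge1$. Let $\sigma_{\sup}$ be the supremum of the decay rate of the scattering loop over
\begin{itemize}
 \item all plants~\eqref{eq:plant} of any order, with $k$ inputs and damping at most $a$,
 \item all wave impedances $d>0$, and
 \item all passive controllers with integral action of order at most $n$.
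\end{itemize}
Then
\begin{equation} \label{eq:main}
 \max\left\{a,\ \frac{\eta_{\lfloor n/k\rfloor}}{h}\right\}\le\sigma_{\sup}\le a+(17+7\ln k)\,\frac{n}{kh} \;.
\end{equation}
\end{theorem}

\begin{proof}
For the lower bound, take $k$ uncoupled copies of the loop of Proposition~\ref{prop:damping}, or of the loop of Theorem~\ref{thm:exact}(i) with $G=1/s$.

The upper bound increases with $n$, so we may assume that the controller has order exactly $n$. Set $h=1$ and $\nu=n/k\ge1$. Suppose that the loop is $\sigma$-stable with
\begin{equation} \label{eq:contra}
 \delta:=(\sigma-a)/\nu>17+7\ln k \;.
\end{equation}
Define
\[
 \lambda=\max\Big\{1,\ \frac1k\max_{[0,\sigma]}\Lambda\Big\} \;, \qquad
 X=3k\sigma\sqrt\lambda \;, \qquad
 Z=\max\Big\{\frac\sigma\nu,\ \frac{2\delta\sqrt\lambda}{7k}\Big\} \;.
\]
Then $Z\ge\delta$ and $nZ=\max\{k\sigma,\frac27(\sigma-a)\sqrt\lambda\}\le X$. Let $x\in[X,2X]$.

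\emph{Step 1: $q(-x)$ is small compared with $p(x)$.} Suppose that $\lambda>1$. Proposition~\ref{prop:monotone}(ii) gives $\Lambda(t)\ge k\lambda\sigma/(t+\sigma)$ for $t\ge\sigma$. On $[x-2\sigma,x-2a]$ we have $t\ge\sigma$ and $t+\sigma\le7X/3$. Hence
\[
 \ln\frac{E(x-2a)}{E(x-2\sigma)}\ge2(\sigma-a)\,\frac{3k\lambda\sigma}{7X}=\frac27(\sigma-a)\sqrt\lambda \;.
\]
The minimum in~\eqref{eq:mirror} is therefore at most $e^{-nZ}$. The same holds if $\lambda=1$, because then $nZ=k\sigma$. Since also $e^{-x}\le e^{-nZ}$ and $2^{k+1}\le4^n$,
\begin{equation} \label{eq:small}
 |q(-x)|\le4^ne^{-nZ}p(x) \;.
\end{equation}

\emph{Step 2: growth of $p$.} Let $r=\nu/\lambda$. Then $r\le\sigma$, so $E(r)\le e^{k\lambda r}E(0)=e^nE(0)$. By~\eqref{eq:sandwich} and $\chi(0)\le\chi(r)$,
\[
 (1-e^{-r})^kp(r)\chi(r)\le E(r)\le e^nE(0)\le e^n2^kp(0)\chi(r) \;.
\]
Now $(1-e^{-r})^{-1}\le1+1/r\le2\lambda$ and $k\le n$, so $p(r)\le(4e\lambda)^np(0)$. Because $p$ is Hurwitz, $p(t)/t^n$ decreases for $t>0$. Using $x/r\le6k\lambda^{3/2}\sigma/\nu\le6k\lambda^{3/2}Z$, we obtain
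\begin{equation} \label{eq:growth}
 p(x)\le(x/r)^np(r)\le\left(24e\,k\lambda^{5/2}Z\right)^np(0) \;.
\end{equation}

\emph{Step 3: extrapolation to the origin.} The affine map of $[X,2X]$ onto $[-1,1]$ sends the origin to $-3$. The Chebyshev polynomial of degree $n$ has modulus at most $6^n$ at that point. Its extremal property and~\eqref{eq:dc} give
\[
 p(0)=q(0)\le6^n\max_{X\le x\le2X}|q(-x)| \;.
\]
Insert~\eqref{eq:small} and~\eqref{eq:growth}, take $n$th roots, and use $\sqrt\lambda\le7kZ/(2\delta)$:
\[
 e^Z\le576e\,k\lambda^{5/2}Z\le576e\,(7/2)^5\,\frac{k^6Z^6}{\delta^5}<e^{14}\,\frac{k^6Z^6}{\delta^5} \;.
\]
The function $e^ZZ^{-6}$ increases for $Z\ge6$, and $Z\ge\delta>17$. We may thus replace $Z$ by $\delta$, which gives $\delta<14+6\ln k+\ln\delta$. Finally, $\ln\delta<3+(\delta-17)/7$ for $\delta>17$. Hence $\delta<17+7\ln k$, contradicting~\eqref{eq:contra}.
\end{proof}

\begin{remark}
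By~\eqref{eq:slope}, $\eta_n/n$ is bounded below by a positive constant. For one channel, $\sigma_{\sup}$ is therefore comparable to $a+n/h$, with absolute constants. For $k$ channels the two sides of~\eqref{eq:main} differ by a factor $O(1+\ln k)$. The coefficient of $a$ is exact.
\end{remark}

\begin{remark}
A passive PI controller with a positive definite integral gain has $n=k$. Whatever its matrix gains, and whatever the plant~\eqref{eq:plant}, the decay rate is at most $a+(17+7\ln k)/h$.
\end{remark}

For a single channel, the results lead to the following design procedure for a desired rate $\sigma$ with $0<\sigma<\sigma_0$.
\begin{enumerate}
 \item[\textbf{(i)}] Take the least odd $n$ with $\eta_n>h\sigma$. By Theorem~\ref{thm:main}, no passive design with integral action can use fewer than $h(\sigma-a)/17$ states.
 \item[\textbf{(ii)}] Use the controller~\eqref{eq:Cn}. The ratio $C_n/d$ depends on $n$ and $h$ only. Its impedance mismatch is $d/C_n(\infty)=\tanh(\eta_n/2)$, which for $n=1$ is the value $0.8336$ of \citet{castanos2015}.
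 \item[\textbf{(iii)}] Increase $d$ until the loop is $\sigma$-stable. Theorem~\ref{thm:exact} guarantees that this happens.
\end{enumerate}
The rate relies on a cluster of roots, and is therefore sensitive to errors in $h$. The passivity of the loop is not affected by such errors.

\section{Concluding Remarks} \label{sec:conc}

The limit observed for first-order plants under PI control is an instance of a general law. In a linear passive scattering loop with integral action, the decay rate can exceed the damping bound of the plant only by a multiple of $1/h$, and this multiple depends on the controller order and the number of channels alone. For one channel and large wave impedance, the best rate is known exactly at every order. In that regime an even order is no better than the preceding odd one, and passivity of the controller costs nothing.

The constant $17$ has not been optimized, and the exact value of $\sigma_{\sup}$ remains unknown, even for $a=0$ and $n=k=1$. We also do not know whether the term $\ln k$ is necessary, that is, whether coupling many channels can accelerate a loop without bound. Nonlinear plants and unequal or time-varying delays have not been treated.

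\end{document}
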